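\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,theorem}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theorembodyfont{\rmfamily}
\newtheorem{algo}{Algorithm}[section]
\numberwithin{equation}{section}
\def\tr{{\rm tr\,}}
\def\Tr{{\rm Tr\,}}
\def\N{{\rm N}}
\def\R{{\mathbb R}}
\def\Sd{{\mathbb S_d}}
\def\cW{{\cal W}}
\def\la{{\lambda}}
\def\ga{{\gamma}}
\def\be{{\beta}}
\def\ep{{\varepsilon}}
\newenvironment{pf}[1][Proof]{\noindent{\bf #1.}\ \ }{\hfill$\Box$\bigskip}

\begin{document}
\title{An Approximate Identity Link Function for Covariance Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hamura (2024) replaced the exponential link by an approximate identity link $\la$, under which regression coefficients are normal given suitable latent variables.
In this note, we ask whether the same can be done when the positive parameter is a $d\times d$ precision matrix and the link is applied to a symmetric matrix.
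We show that the approximate identity link $\ga(\xi)=\xi/(1-e^{-\xi})$ makes the multivariate normal likelihood an explicit Gaussian mixture in the whole matrix.
This gives an exact Gibbs sampler for covariance regression which is uniformly ergodic for all data, and whose ratio of complete to observed information is bounded independently of $d$.
The choice of link matters.
For $\la$, the smallest ratio over all conditionally Gaussian augmentations is of exact order $\log d$.
For a general link, a ratio of order $o(\log d)$ is possible only if the reciprocal of the link agrees near the origin with an entire function.
\end{abstract}

\section{Introduction}
A natural way to let a covariance matrix depend on covariates or time is to apply a link function to the eigenvalues of an unconstrained symmetric matrix.
The parametrization is then one-to-one and, unlike those based on the Cholesky decomposition (Pourahmadi (1999)), it commutes with permutations and rotations of the coordinates.
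The usual choice is the matrix exponential; see Leonard and Hsu (1992), Chiu, Leonard and Tsui (1996), and Ishihara, Omori and Asai (2016).
Normal priors are not conjugate in these models, and computation relies on approximations or Metropolis--Hastings steps.
Hoff and Niu (2012) and Fox and Dunson (2015) obtained Gibbs samplers from quadratic parametrizations, which are not one-to-one.

For scalar parameters, Hamura (2024) removed the corresponding difficulty by changing the link.
With
\begin{align}
\la(\xi)=\frac{\xi+\sqrt{\xi^2+4}}{2}, \label{eq:la}
\end{align}
Poisson and multinomial likelihoods become Gaussian in $\xi$ given gamma and inverse Gaussian variables.
This construction, like those of Polson and Scott (2013), Polson, Scott and Windle (2013), and Galy-Fajou, Wenzel and Opper (2020), rests on one-dimensional Laplace transforms.
It cannot simply be applied to each eigenvalue of a matrix, because the eigenvectors also depend on the parameter.

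In this paper, we ask which link functions remain conditionally conjugate when applied to matrices, and at what cost.
We have not seen this question considered before.
We first show that another approximate identity link,
\begin{align}
\ga(\xi)=\frac{\xi}{1-e^{-\xi}}=\Big(\int_0^1e^{-t\xi}dt\Big)^{-1}, \label{eq:ga}
\end{align}
has a simple augmentation in every dimension $d$, with a cost that does not grow with $d$.
The links $\la$ and $\ga$ have the same value and slope at $0$ and the same odd part $\xi/2$, and both are equivalent to $\xi$ as $\xi\to\infty$.
Nevertheless, the best possible augmentation for $\la$ has a cost of order $\log d$.
The obstruction is the pair of branch points of $\la$ at $\pm2i$, and a similar obstruction applies to the softplus link.

The identity behind our sampler is a form of L\'evy's (1951) formula for quadratic Brownian functionals; see Pitman and Yor (1982), Bru (1991) for the matrix case, and Glasserman and Kim (2011) for series expansions.
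It is also well known that imputing diffusion bridges makes linear drift parameters conditionally normal (e.g., Roberts and Stramer (2001)).
What we add is the use of these facts to construct a link for covariance matrices, and the bounds over all augmentations.
Our lower bound is inspired by the appearance of determinants in the classification of invariant infinite random matrices (Olshanski and Vershik (1996)).
Chewi et al.\ (2023) found a factor $\log d$ in a different problem, that of sampling a normal vector using matrix-vector products.
Neither result is used in our proofs.

Definitions are collected in Section \ref{subsec:pre}.
Section \ref{sec:normal} contains the sampler and the main theorems, and Section \ref{sec:Po} returns briefly to Poisson regression.
Proofs are in the Supplementary Materials.

\subsection{Preliminaries}
\label{subsec:pre}
Let $\Sd$ be the space of real symmetric $d\times d$ matrices, with $\langle A,B\rangle=\tr(AB)$.
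We write $|\cdot|$ for Euclidean and Frobenius norms and $\|\cdot\|$ for operator norms.
A \emph{link} is a $C^2$ bijection $g\colon\R\to(0,\infty)$ with $g'>0$.
Applied to eigenvalues, it maps $\Sd$ bijectively onto the positive definite matrices.
We put $s=1/g$ and consider
\begin{align}
y\sim\N_d(0,s(\Xi)),\qquad \Xi\in\Sd, \label{eq:model}
\end{align}
so that $g(\Xi)$ is the precision matrix.

For $K\in\Sd$ and a nonnegative self-adjoint operator $\cW$ on $\Sd$, let
\[
\cW[H]=\langle H,\cW H\rangle,\qquad \ell(\Xi)=\langle K,\Xi\rangle-\cW[\Xi]/2 .
\]
A \emph{Gaussian augmentation} is a distribution $P_0$ of $(y,K,\cW)$ such that, for every $\Xi\in\Sd$,
\[
dP_\Xi=e^{\ell(\Xi)}dP_0
\]
is a probability distribution under which (\ref{eq:model}) holds.
Every latent variable scheme whose complete-data log-likelihood is a concave quadratic function of $\Xi$ is of this form.

The complete and observed information in the direction $H\in\Sd$ are
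\begin{align}
I_{\rm com}(H)=E_\Xi\cW[H],\qquad
I_{\rm obs}(H)=\sum_{j,k=1}^d\frac{s[\xi_j,\xi_k]^2}{2s(\xi_j)s(\xi_k)}H_{jk}^2 . \label{eq:info}
\end{align}
Here the $\xi_j$ are the eigenvalues of $\Xi$, the entries of $H$ are taken in an eigenbasis, and $s[\cdot,\cdot]$ is the divided difference.
Define
\[
\tau(\Xi)=\sup_{H\ne0}\frac{I_{\rm com}(H)}{I_{\rm obs}(H)},\qquad
\tau_d(g)=\inf\sup_{\|\Xi\|\le1}\tau(\Xi),
\]
where the infimum is over all Gaussian augmentations and is $\infty$ if there are none.
The number $1-1/\tau$ is the largest fraction of missing information.
It is the large-sample rate of the EM algorithm, and that of the Gibbs sampler under the normal approximation (Dempster, Laird and Rubin (1977), Sahu and Roberts (1999)).
Thus $\tau$ is the standard measure of the number of iterations that an augmentation costs; see van Dyk and Meng (2001).

\section{The Normal Case}
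\label{sec:normal}
\subsection{The model and posterior sampling}
Let $a_k=2\pi k$ for $k\ge1$.

\begin{thm}
\label{thm:id}
Fix $y\in\R^d$ and let $u_k\sim\N_d(\sqrt2\,y/a_k,I/a_k^2)$, $k\ge1$, be independent.
Then, for all $\Xi\in\Sd$,
\begin{align}
\N_d(y|0,\ga(\Xi)^{-1})=\N_d(y|0,I)\,e^{\langle I-yy^\top,\Xi\rangle/4}\,
E\exp\Big(-\frac12\sum_{k=1}^\infty|\Xi u_k|^2\Big). \label{eq:id}
\end{align}
Hence $K=(I-yy^\top)/4$ and $\cW[H]=\sum_k|Hu_k|^2$ define a Gaussian augmentation for $\ga$.
Conversely, if a link $g$ has a Gaussian augmentation in which $K$ is a function of $y$, then $g(\xi)=b\ga(a\xi)$ for some $a,b>0$.
\end{thm}

The identity has a simple interpretation.
The process $dY_t=-\Xi Y_t\,dt/2+dB_t$ with $Y_0=0$ has covariance matrix $\ga(\Xi)^{-1}$ at time $1$, and the log-likelihood of its path is quadratic in $\Xi$.
The $u_k$ are rescaled sine coefficients of the path given $Y_1=y$.
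The expectation in (\ref{eq:id}) is the product over $k$ of
\begin{align}
\phi_k(\Xi,y)=Ee^{-|\Xi u_k|^2/2}
=\det(I+\Xi^2/a_k^2)^{-1/2}\exp\{-y^\top\Xi^2(a_k^2I+\Xi^2)^{-1}y\}. \label{eq:phi}
\end{align}

Now suppose that $\be\sim\N_p(\mu,\Psi^{-1})$ with $\Psi>0$ and that, independently for $i=1,\dots,n$,
\[
y_i\sim\N_d(0,\ga(\Xi_i)^{-1}),\qquad \Xi_i=\sum_{j=1}^p\be_jX_{i,j},
\]
for known $X_{i,j}\in\Sd$.
This includes regression on covariates with symmetric matrix coefficients.
It also includes stochastic volatility models in which $(\Xi_i)_{i=1}^n$ is a Gaussian process, by taking $\be$ to be the whole path.

Only finitely many latent vectors need to be drawn.
Fix $J\ge1$.
Integrating out those with $k>J$ leaves the factor
\[
\alpha_J(\be)=\prod_{i=1}^n\prod_{k>J}\phi_k(\Xi_i,y_i)\in(0,1].
\]
It is available in closed form, because (\ref{eq:id}) gives the product over all $k\ge1$.
Define $b\in\R^p$ by $b_j=(\Psi\mu)_j+\sum_i\langle I-y_iy_i^\top,X_{i,j}\rangle/4$.

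\begin{algo}
\label{algo:normal}
One iteration consists of the following steps.
\begin{itemize}
\item For $i=1,\dots,n$ and $k=1,\dots,J$, sample
\[
u_{i,k}\sim\N_d\big(\sqrt2\,a_k(a_k^2I+\Xi_i^2)^{-1}y_i,\ (a_k^2I+\Xi_i^2)^{-1}\big).
\]
\item Let $\widehat\Psi_{j,l}=\Psi_{j,l}+\sum_{i=1}^n\sum_{k=1}^J(X_{i,j}u_{i,k})^\top(X_{i,l}u_{i,k})$ for $j,l=1,\dots,p$.
\item Sample $\be\sim\N_p(\widehat\Psi^{-1}b,\widehat\Psi^{-1})$ and accept it with probability $\alpha_J(\be)$.
Repeat this step until a value is accepted.
\end{itemize}
\end{algo}

By (\ref{eq:id}), the first and last steps are exact draws from the two full conditional distributions.
The posterior is therefore invariant for every $J$, and all the coefficients are updated in one block.

\subsection{Uniform ergodicity}
Let $\Gamma$ be the smallest number such that $\sum_i(|\Xi_i|^2+2|\Xi_iy_i|^2)\le\Gamma\be^\top\Psi\be$ for all $\be$.

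\begin{thm}
\label{thm:erg}
For all data, all matrices $X_{i,j}$, and all $J\ge1$, Algorithm \ref{algo:normal} generates a uniformly ergodic Markov chain.
From any state, the expected number of proposals in one iteration is at most
\[
\exp\{\Gamma(p+b^\top\Psi^{-1}b)/(8\pi^2J)\}.
\]
\end{thm}

As in Choi and Hobert (2013), the proof uses the fact that $b$ does not involve the latent variables.
The resulting minorization constant is free of $J$, but it deteriorates with $n$, $p$, and $d$.
To study the effect of dimension, we turn to $\tau$.

\subsection{Missing information in high dimensions}
\begin{thm}
\label{thm:ga}
For every $d$ and $\Xi\in\Sd$, the augmentation of Theorem \ref{thm:id} satisfies
\[
\tau(\Xi)\le8\max\{\|\ga(\Xi)\|,\|\ga(\Xi)^{-1}\|\}.
\]
In particular, $\tau_d(\ga)\le8(e-1)<14$ for all $d$.
\end{thm}

Integrating out the $u_k$ with $k>J$ can only decrease the complete-data Fisher information, so the bound also covers Algorithm \ref{algo:normal}.
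The next theorem shows that few links can have such a bound.

\begin{thm}
\label{thm:entire}
Let $g$ be a link with $\tau_d(g)=o(\log d)$ as $d\to\infty$.
Then $1/g$ coincides on $[-1/2,1/2]$ with an entire function.
\end{thm}

This excludes $\la$ and the softplus link $\log(1+e^\xi)$.
The condition is not sufficient, since the exponential link has no Gaussian augmentation at all.
Indeed, restricting to an event on which $K$ and $\cW$ are bounded gives $P_{\xi I}(|y|>1)\ge ce^{-C\xi^2}$, whereas for $g=\exp$ this probability decays doubly exponentially as $\xi\to\infty$.
For Hamura's link, we obtain the exact order.

\begin{thm}
\label{thm:la}
There are absolute constants $c,C>0$ such that, for all sufficiently large $d$,
\[
c\log d\le\tau_d(\la)\le C\log d .
\]
\end{thm}

To prove the lower bounds, we evaluate an arbitrary augmentation at random matrices of ranks one and two.
Averaging a single Gaussian component over rank-one matrices gives, approximately, a determinant to the power $-1/2$.
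The rank-two calculation shows that this average hardly varies among components.
Therefore one determinant, which is an entire function of the eigenvalue, must reproduce the link up to an error that is polynomially small in $d$.
The complete information controls the growth of this entire function.

Theorems \ref{thm:ga}--\ref{thm:la} concern the information ratio, and we do not claim corresponding bounds for finite-sample mixing times.
The augmentation that attains the upper bound in Theorem \ref{thm:la} shows that the order is sharp, but it is not proposed for practical use.

\section{The Poisson Case}
\label{sec:Po}
The link $\ga$ can also be used in the setting of Hamura (2024).
Suppose that $y_i\sim{\rm Po}(n_i\ga(\xi_i))$, where $\xi_i=x_i^\top\be$ and $n_i>0$, with the same prior.
The expansions (\ref{eq:euler}) give
\[
\ga(\xi_i)^{y_i}e^{-n_i\ga(\xi_i)}
=e^{-n_i+(y_i-n_i)\xi_i/2}\prod_{k=1}^\infty\Big(1+\frac{\xi_i^2}{a_k^2}\Big)^{-y_i}
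\exp\Big(-\frac{2n_i\xi_i^2}{a_k^2+\xi_i^2}\Big).
\]
The $k$th factor is $E\exp(-w_{i,k}\xi_i^2/2)$, where $r_{i,k}\sim{\rm Po}(2n_i)$ and $w_{i,k}|r_{i,k}\sim{\rm Ga}(y_i+r_{i,k},a_k^2/2)$; a gamma variable with shape $0$ is $0$.
Let $\alpha_J(\be)$ now be the product of these factors over all $i$ and $k>J$.

\begin{algo}
\label{algo:Po}
One iteration consists of the following steps.
\begin{itemize}
\item For $i=1,\dots,n$ and $k=1,\dots,J$, sample $r_{i,k}\sim{\rm Po}(2n_ia_k^2/(a_k^2+\xi_i^2))$ and then $w_{i,k}\sim{\rm Ga}(y_i+r_{i,k},(a_k^2+\xi_i^2)/2)$.
\item Perform the last step of Algorithm \ref{algo:normal} with $\widehat\Psi=\Psi+\sum_{i,k}w_{i,k}x_ix_i^\top$ and $b=\Psi\mu+\sum_i(y_i-n_i)x_i/2$.
\end{itemize}
\end{algo}

\begin{thm}
\label{thm:Po}
For all counts and all designs, the posterior is log-concave and Algorithm \ref{algo:Po} generates a uniformly ergodic Markov chain.
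\end{thm}

For comparison, Hamura (2024) proved geometric ergodicity under $\la$ for positive counts and a design of full rank.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item Bru, M.-F. (1991). Wishart processes. \emph{J. Theoret. Probab.}, 4, 725--751.
\item Chewi, S., de Dios Pont, J., Li, J., Lu, C. and Narayanan, S. (2023). Query lower bounds for log-concave sampling. \emph{Proc. 64th IEEE FOCS}.
\item Chiu, T.Y.M., Leonard, T. and Tsui, K.-W. (1996). The matrix-logarithmic covariance model. \emph{J. Amer. Statist. Assoc.}, 91, 198--210.
\item Choi, H.M. and Hobert, J.P. (2013). The Polya-Gamma Gibbs sampler for Bayesian logistic regression is uniformly ergodic. \emph{Electron. J. Stat.}, 7, 2054--2064.
\item Daleckii, Ju.L. and Krein, S.G. (1965). Integration and differentiation of functions of Hermitian operators and applications to the theory of perturbations. \emph{Amer. Math. Soc. Transl. (2)}, 47, 1--30.
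\item Dempster, A.P., Laird, N.M. and Rubin, D.B. (1977). Maximum likelihood from incomplete data via the EM algorithm. \emph{J. R. Stat. Soc. B}, 39, 1--38.
\item Fox, E.B. and Dunson, D.B. (2015). Bayesian nonparametric covariance regression. \emph{J. Mach. Learn. Res.}, 16, 2501--2542.
\item Galy-Fajou, T., Wenzel, F. and Opper, M. (2020). Automated augmented conjugate inference for non-conjugate Gaussian process models. arXiv:2002.11451.
\item Glasserman, P. and Kim, K.-K. (2011). Gamma expansion of the Heston stochastic volatility model. \emph{Finance Stoch.}, 15, 267--296.
\item Hamura, Y. (2024). An approximate identity link function for Bayesian generalized linear models. arXiv:2410.10618.
\item Hoff, P.D. and Niu, X. (2012). A covariance regression model. \emph{Statist. Sinica}, 22, 729--753.
\item Ishihara, T., Omori, Y. and Asai, M. (2016). Matrix exponential stochastic volatility with cross leverage. \emph{Comput. Statist. Data Anal.}, 100, 331--350.
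\item Janson, S. (1997). \emph{Gaussian Hilbert Spaces}. Cambridge University Press.
\item Leonard, T. and Hsu, J.S.J. (1992). Bayesian inference for a covariance matrix. \emph{Ann. Statist.}, 20, 1669--1696.
\item L\'evy, P. (1951). Wiener's random function, and other Laplacian random functions. \emph{Proc. Second Berkeley Symp.}, 171--187.
\item Olshanski, G. and Vershik, A. (1996). Ergodic unitarily invariant measures on the space of infinite Hermitian matrices. \emph{Amer. Math. Soc. Transl. (2)}, 175, 137--175.
\item Pitman, J. and Yor, M. (1982). A decomposition of Bessel bridges. \emph{Z. Wahrsch. Verw. Gebiete}, 59, 425--457.
\item Polson, N.G. and Scott, J.G. (2013). Data augmentation for non-Gaussian regression models using variance-mean mixtures. \emph{Biometrika}, 100, 459--471.
\item Polson, N.G., Scott, J.G. and Windle, J. (2013). Bayesian inference for logistic models using P\'olya--Gamma latent variables. \emph{J. Amer. Statist. Assoc.}, 108, 1339--1349.
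\item Pourahmadi, M. (1999). Joint mean-covariance models with applications to longitudinal data: unconstrained parameterisation. \emph{Biometrika}, 86, 677--690.
\item Ransford, T. (1995). \emph{Potential Theory in the Complex Plane}. Cambridge University Press.
\item Roberts, G.O. and Stramer, O. (2001). On inference for partially observed nonlinear diffusion models using the Metropolis--Hastings algorithm. \emph{Biometrika}, 88, 603--621.
\item Sahu, S.K. and Roberts, G.O. (1999). On convergence of the EM algorithm and the Gibbs sampler. \emph{Stat. Comput.}, 9, 55--64.
\item van Dyk, D.A. and Meng, X.-L. (2001). The art of data augmentation. \emph{J. Comput. Graph. Statist.}, 10, 1--50.
\end{list}}

\newpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\begin{center}
{\LARGE\bf Supplementary Materials}
\end{center}

\section{Lemmas}
The first three lemmas are auxiliary.
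The fourth is the main step in the lower bounds.

\begin{lem}
\label{lem:two}
For every $r\ge1$, there is $\vartheta\in(0,1)$ such that every entire function $\phi$ satisfies
\[
\max_{|z|\le r}|\phi|\le\Big(\max_{[-1/2,1/2]}|\phi|\Big)^{\vartheta}\Big(\max_{|z|\le2r}|\phi|\Big)^{1-\vartheta}.
\]
\end{lem}

\begin{pf}
Apply the two-constant theorem (Ransford (1995), Section 4.3) in the disc $|z|<2r$ slit along $[-1/2,1/2]$, taking $\vartheta$ to be the minimum over $|z|=r$ of the harmonic measure of the slit.
Then use the maximum principle.
\end{pf}

\begin{lem}
\label{lem:matrix}
{\rm(i)} If $\phi\in C^2(\R)$, then $\|\phi(A)-\phi(B)\|\le C_\phi\|A-B\|$ for $A,B\in\Sd$ with $\|A\|,\|B\|\le1$, where $C_\phi$ does not depend on $d$.

\noindent
{\rm(ii)} If $\phi$ is smooth and $|H_1|=\dots=|H_k|=1$, $k\ge1$, then
$|\partial_{H_1}\cdots\partial_{H_k}\phi(\Xi)|\le\max_{|\xi|\le\|\Xi\|}|\phi^{(k)}(\xi)|$.
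\end{lem}

\begin{pf}
For (i), we may assume that $\phi$ has compact support.
Then $\phi''\in L^2$, so $\int|t\hat\phi(t)|dt<\infty$, and the claim follows from $\|e^{itA}-e^{itB}\|\le|t|\|A-B\|$.

For (ii), by Daleckii and Krein (1965), the $(j_0,j_k)$ entry of the derivative in an eigenbasis of $\Xi$ is
\[
\sum_{\sigma}\sum_{j_1,\dots,j_{k-1}}\phi[\xi_{j_0},\dots,\xi_{j_k}](H_{\sigma(1)})_{j_0j_1}\cdots(H_{\sigma(k)})_{j_{k-1}j_k},
\]
where $\sigma$ runs over the $k!$ permutations.
The divided difference is bounded by $\max|\phi^{(k)}|/k!$.
Replace the entries of each $H_l$ by their absolute values and use submultiplicativity of the Frobenius norm.
\end{pf}

\begin{lem}
\label{lem:heat}
Let $h>0$ be a smooth function on a Euclidean space whose derivatives of order at most four are bounded by a constant multiple of $h$.
Suppose that $|\Delta h|\le\nu h$ and $|\Delta^2h|\le\nu^2h$ for some $\nu>0$.
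Then there is a nonnegative measure $\Lambda$ such that, for all $x$,
\[
h(x)=\int\N(x|m,2tI)\,\Lambda(dm,dt),\qquad
\int\frac1{2t}\N(x|m,2tI)\,\Lambda(dm,dt)\le6\nu h(x).
\]
\end{lem}

\begin{pf}
Let $e^{t\Delta}$ denote convolution with $\N(0,2tI)$.
Since $\log h$ is Lipschitz, $h$ and its first four derivatives grow at most exponentially, which justifies differentiation under this convolution.
From $\Delta h\le\nu h$ and Gronwall's inequality, $e^{t\Delta}h\le e^{\nu t}h$.
Hence, for $f=h$ and for $f=\{1-\Delta/(4\nu)\}h$,
\[
f=-\int_0^\infty\frac{d}{dt}(e^{-4\nu t}e^{t\Delta}f)\,dt
=\int_0^\infty4\nu e^{-4\nu t}e^{t\Delta}\Big(1-\frac{\Delta}{4\nu}\Big)f\,dt .
\]
Combining the two identities gives $h=\int_0^\infty16\nu^2te^{-4\nu t}e^{t\Delta}h_0\,dt$, where $h_0=\{1-\Delta/(4\nu)\}^2h$.
By assumption, $0\le h_0\le2h$.
Take $\Lambda(dm,dt)=16\nu^2te^{-4\nu t}h_0(m)\,dm\,dt$.
The second integral in the statement is then at most $16\nu^2h(x)\int_0^\infty e^{-3\nu t}dt\le6\nu h(x)$.
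\end{pf}

\begin{lem}
\label{lem:main}
For every link $g$, there are $c_0,C,d_0>0$ with the following property.
Suppose that $d\ge d_0$, that $1\le w\le c_0\log d$, and that some Gaussian augmentation satisfies
\[
E_\Xi\cW[H]\le w|H|^2\quad\text{for all $H\in\Sd$ and $\|\Xi\|\le1$}.
\]
Then there is an entire function $F$ such that
\[
|F(z)|\le e^{Cw(1+|z|^2)}\quad(z\in\mathbb C),\qquad \max_{[-1/2,1/2]}|F-s|\le d^{-1/320}.
\]
\end{lem}

\begin{pf}
We assume that $c_0\le1$ and that $d$ is large.
The constants $c,C>0$ depend only on $g$, and in particular not on $c_0$.
We write $\omega=(y,K,\cW)$, and $\Tr$ for the trace of an operator on $\Sd$.

\medskip\noindent
\emph{Step 1: smoothing.}
Let $G$ be a standard normal element of $\Sd$ and let $\sigma=d^{-3/4}$.
Since $G$ is the symmetric part of a matrix of independent standard normal variables, $\|G\|\le3\sqrt d$ except with probability at most $e^{-d/2}$.
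Gaussian integration shows that the density of $\widetilde P_\Xi=E_GP_{\Xi+\sigma G}$ with respect to $\widetilde P_0$ is $\exp(\langle\widetilde K,\Xi\rangle-\widetilde\cW[\Xi]/2)$, where
\[
\widetilde K=(1+\sigma^2\cW)^{-1}K,\qquad\widetilde\cW=(1+\sigma^2\cW)^{-1}\cW .
\]
We have $\widetilde\cW\le\cW$ and $\|\widetilde\cW\|\le\sigma^{-2}$.
From now on, we work with this family and drop the tildes.
Thus $y$ is a mixture of $\N_d(0,s(\Xi+\sigma G))$ under $P_\Xi$, and
\begin{align}
\|\cW\|\le d^{3/2},\qquad E_\Xi\cW[H]\le(w+d^{3/2}e^{-d/2})|H|^2\le2w|H|^2\quad(\|\Xi\|\le3/4). \label{eq:W}
\end{align}
As $\cW$ is bounded, $K$ has all exponential moments.
Differentiating $E_0e^{\ell(\Xi)}=1$ gives
\begin{align}
E_\Xi\ell(\Xi)=E_\Xi\cW[\Xi]/2,\qquad E_0\langle K,H\rangle^2=E_0\cW[H]. \label{eq:score}
\end{align}

\medskip\noindent
\emph{Step 2: matrices of ranks one and two.}
Fix $\xi\in[-1/2,1/2]$; all estimates are uniform in $\xi$.
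Let $Z_1,Z_2\sim\N_d(0,I)$ be independent and put $R_r=\sum_{i\le r}Z_iZ_i^\top/d$ for $r=1,2$.
Let $Q_0$ be the law under which $\omega\sim P_0$ independently of $(Z_1,Z_2)$, and let $dQ_r=e^{\ell(\xi R_r)}dQ_0$.
Under $Q_r$, the $Z_i$ are still independent standard normal vectors, and $\omega\sim P_{\xi R_r}$ given them.
The probability that $\|R_r\|>3/2$ is at most $Ce^{-cd}$.
Therefore (\ref{eq:W}) and (\ref{eq:score}) imply
\begin{align}
E_{Q_r}\cW[H]\le Cw|H|^2,\qquad {\rm KL}(Q_r\|Q_0)=E_{Q_r}\ell(\xi R_r)\le Cw . \label{eq:KL}
\end{align}
For any event ${\cal E}$, this divergence is at least $Q_r({\cal E})\log\{1/Q_0({\cal E})\}-\log2$.
Also, the negative part of $\ell(\xi R_r)$ has $Q_r$-mean at most $1/e$.
Hence
\begin{align}
Q_r({\cal E})\le\frac{Cw}{\log\{1/Q_0({\cal E})\}},\qquad Q_r(\ell(\xi R_r)>x)\le\frac{Cw}x\quad(x>0). \label{eq:transfer}
\end{align}

Let $f=(1+s)^{-1/2}$.
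We claim that
\begin{align}
E_{Q_r}e^{-y^\top R_ry/2}=E\det\{I+R_r^{1/2}s(\xi R_r+\sigma G)R_r^{1/2}\}^{-1/2}=f(\xi)^r+O(d^{-1/4}). \label{eq:test}
\end{align}
Let $\Pi$ be the orthogonal projection onto the range of $R_r$.
By Chebyshev's inequality for the Gram matrix $(Z_i^\top Z_j/d)$, we have $\|R_r-\Pi\|+\|\sigma G\|\le4d^{-1/4}$ except with probability $O(d^{-1/2})$.
On this event, by Lemma \ref{lem:matrix}(i), the matrix $R_r^{1/2}s(\xi R_r+\sigma G)R_r^{1/2}$ is within $Cd^{-1/4}$ of $s(\xi)\Pi$ in operator norm, and both are supported on the $r$-dimensional range of $\Pi$.
The integrand in (\ref{eq:test}) always lies in $[0,1]$, so the claim follows.

\medskip\noindent
\emph{Step 3: reduction to a quadratic form.}
Write $\cW[H]=\sum_l\langle H_l,H\rangle^2$ with $H_l\in\Sd$, and put
\[
A=K/d,\qquad B=4d^{-2}\sum_lH_l^2\ge0,\qquad v=y/\sqrt d .
\]
The matrix $B$ is a linear function of $\cW$, and $\tr B=4d^{-2}\Tr\cW$.
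Define
\[
e_r=\cW[R_r]-\sum_{i\le r}(Z_i^\top BZ_i-\tr B/2).
\]
For $Z\sim\N_d(0,I)$, consider the Hermite expansion of $\cW[ZZ^\top]=\sum_l(Z^\top H_lZ)^2$.
Its constant term is $\cW[I]+2\Tr\cW$, and its second-order term is $\langle ZZ^\top-I,\,d^2B+2\cW I\rangle$.
Its fourth-order term has variance at most $24\Tr\cW^2$, because the tensor $\sum_lH_l\otimes H_l$ has squared norm $\Tr\cW^2$.
In addition,
\[
E_Z\langle Z_1Z_1^\top,\cW(Z_2Z_2^\top)\rangle^2=4\Tr\cW^2+4|\cW I|^2+\cW[I]^2,
\]
where $E_Z$ integrates over standard normal vectors with $\omega$ fixed.
It follows that
\[
E_Ze_r^2\le Cd^{-4}(\Tr\cW^2+|\cW I|^2+\cW[I]^2).
\]
Let $\Omega=\{\Tr\cW\le d^{9/4},\ \cW[I]\le d^{5/4}\}$.
By (\ref{eq:W}), (\ref{eq:KL}), and Markov's inequality, $Q_0(\Omega^c)+Q_1(\Omega^c)\le Cwd^{-1/4}$.
On $\Omega$, the bound $\|\cW\|\le d^{3/2}$ gives $E_Ze_r^2\le Cd^{-1/4}$.
A polynomial $e$ of degree at most four in normal variables satisfies $P(|e|>x\|e\|_{L^2})\le\exp(-c\sqrt x)$ for $x\ge2$ (Janson (1997), Theorem 6.7).
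Thus
\begin{align}
Q_0(\Omega\cap\{|e_r|>d^{-1/16}\})\le\exp(-cd^{1/32}). \label{eq:bad}
\end{align}

\medskip\noindent
\emph{Step 4: selection of one component.}
Let $t=d^{1/64}$ and define
\begin{align*}
m(Z)&=\xi Z^\top AZ-\frac{\xi^2}2(Z^\top BZ-\tr B/2)-\frac12(v^\top Z)^2,\\
M(\xi)&=1_\Omega\,E_Z[e^{m(Z)}1(m(Z)\le t)].
\end{align*}
Then
\[
\sum_{i\le r}m(Z_i)=\ell(\xi R_r)-y^\top R_ry/2+\xi^2e_r/2 .
\]
Splitting according to whether $|e_2|\le d^{-1/16}$, and using (\ref{eq:test}) and (\ref{eq:bad}), we obtain
\[
E_0M(\xi)^2\le e^{d^{-1/16}}E_{Q_2}e^{-y^\top R_2y/2}+\exp(2t-cd^{1/32})\le f(\xi)^2+Cd^{-1/16}.
\]
On the event ${\cal E}=\Omega\cap\{|e_1|\le d^{-1/16},\ \ell(\xi R_1)\le t-1\}$, we have $m(Z_1)\le t$.
By (\ref{eq:transfer}) and (\ref{eq:bad}), $Q_1({\cal E}^c)\le Cw/t$.
Hence
\[
E_0M(\xi)\ge e^{-d^{-1/16}}E_{Q_1}[e^{-y^\top R_1y/2}1_{\cal E}]\ge f(\xi)-Cw/t .
\]
The last two displays give $E_0\{M(\xi)-f(\xi)\}^2\le Cw/t$.

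By (\ref{eq:W}) and (\ref{eq:score}), $E_0(|A|^2+|\tr A|+\tr B)\le Cw$.
Moreover, $P_0(|v|^2\le C)\ge9/10$, by the description of $y$ in Step 1.
By Fubini's theorem and Markov's inequality, we can therefore fix $\omega\in\Omega$ such that
\begin{align}
\int_{-1/2}^{1/2}(M-f)^2d\xi\le Cw/t,\qquad |A|^2+|\tr A|+\tr B+|v|^2\le Cw . \label{eq:omega}
\end{align}

\medskip\noindent
\emph{Step 5: the entire function.}
Put
\[
U(z)=vv^\top-2zA+z^2B,\qquad D(z)=e^{-z^2\tr B/2}\det\{I+U(z)\}.
\]
Taking a Schur complement shows that $\det\{I+U(z)\}=\det(I+T)$, where
\[
T=\begin{pmatrix}-2zA&zB^{1/2}&v\\-zB^{1/2}&0&0\\-v^\top&0&0\end{pmatrix}.
\]
We have $|1+\zeta|\le\exp({\rm Re}\,\zeta+|\zeta|^2/2)$ for $\zeta\in\mathbb C$, and the squared moduli of the eigenvalues of $T$ sum to at most $|T|^2$.
Hence $|\det(I+T)|\le\exp({\rm Re}\,\tr T+|T|^2/2)$, and (\ref{eq:omega}) gives $|D(z)|\le e^{Cw(1+|z|^2)}$.

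It remains to remove the truncation in $M$.
Let ${\cal S}=\{\xi\in[-1/2,1/2]:|M(\xi)-f(\xi)|\le t^{-1/4}\}$.
Fix $\xi\in{\cal S}$ and write $U=U(\xi)$, so that
\[
m(Z)=-Z^\top UZ/2+\xi^2\tr B/4,\qquad |U|+|\tr U|\le Cw .
\]
Let $\delta=t^{-1/2}$, and let $u$ be the largest number in $[0,1]$ such that $V=I+uU\ge\delta I$.
Tilting $\N_d(0,I)$ by $e^{um}$ gives $\N_d(0,V^{-1})$.
Under this law, $Z^\top UZ$ has mean $\tr U-u\,\tr(U^2V^{-1})$ and variance $2|UV^{-1}|^2$.
So $m$ has second moment at most $Cw^4/\delta^2$, and it exceeds $t$ with probability at most $Cw^4/t$.
Consequently,
\begin{align}
(1-Cw^4/t)E_Ze^{um}\le E_Z[e^{um}1(m\le t)]\le1+M(\xi)\le3 . \label{eq:tilt}
\end{align}
If $u<1$, the smallest eigenvalue of $V$ equals $\delta$.
Bounding every other eigenvalue $x$ by $e^{x-1}$ gives $\det V\le\delta e^{1+u\,\tr U}$, and therefore
\[
E_Ze^{um}\ge(\det V)^{-1/2}\ge t^{1/4}e^{-Cw}.
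\]
This contradicts (\ref{eq:tilt}) when $c_0$ is small.
Thus $u=1$ and $E_Ze^m=D(\xi)^{-1/2}$.
The first inequality in (\ref{eq:tilt}) now gives
\[
M(\xi)\le D(\xi)^{-1/2}\le M(\xi)/(1-Cw^4/t).
\]
Since $f$ is bounded away from zero on $[-1/2,1/2]$, we conclude that $|D-1-s|\le Ct^{-1/4}$ on ${\cal S}$.

By (\ref{eq:omega}), every point of $[-1/2,1/2]$ is within $Cwt^{-1/2}$ of ${\cal S}$.
By Cauchy's estimate, $|D'|\le e^{Cw}$ on this interval.
For small $c_0$, it follows that $|D-1-s|\le t^{-1/5}=d^{-1/320}$ on the whole interval.
Take $F=D-1$.
\end{pf}

\section{Proofs of Theorems \ref{thm:id}--\ref{thm:ga} and \ref{thm:Po}}

\begin{pf}[Proof of Theorem \ref{thm:id}]
The series $\sum_k|u_k|^2$ has finite mean $(d+2|y|^2)/24$, and (\ref{eq:phi}) is a Gaussian integral.
Euler's expansions of $\sinh$ and $\coth$ give
\begin{align}
\ga(\xi)=e^{\xi/2}\prod_{k=1}^\infty\Big(1+\frac{\xi^2}{a_k^2}\Big)^{-1}
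=1+\frac\xi2+2\sum_{k=1}^\infty\frac{\xi^2}{a_k^2+\xi^2}. \label{eq:euler}
\end{align}
Using the product for $\det\ga(\Xi)^{1/2}$ and the series for $\exp\{-y^\top\ga(\Xi)y/2\}$ yields (\ref{eq:id}).

Conversely, suppose that $K=K(y)$.
Since $\cW[\xi I]$ is even in $\xi$, the densities of $y$ at $\xi I$ and $-\xi I$ have ratio $e^{2\xi\,\tr K(y)}$.
That is, for each $\xi$ and almost every $y$,
\[
d\log\frac{g(\xi)}{g(-\xi)}-|y|^2\{g(\xi)-g(-\xi)\}=4\xi\,\tr K(y).
\]
Comparison with $\xi=1$ shows that $g(\xi)/g(-\xi)=e^{a\xi}$ and $g(\xi)-g(-\xi)=ab\xi$ for some $a,b>0$.
Solving for $g(\xi)$ gives $b\ga(a\xi)$.
\end{pf}

\begin{pf}[Proof of Theorem \ref{thm:erg}]
From any state, $E|u_{i,k}|^2\le(d+2|y_i|^2)/a_k^2$.
By Markov's inequality, there is $M$, depending on neither the state nor $J$, such that $\Psi\le\widehat\Psi\le M\Psi$ with probability at least $1/2$.
On this event, the density of the accepted value is at least
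\[
\alpha_J(\be)\N_p(\be|\widehat\Psi^{-1}b,\widehat\Psi^{-1})
\ge\alpha_1(\be)\frac{(\det\Psi)^{1/2}}{(2\pi)^{p/2}}
\exp\Big(-\frac M2\be^\top\Psi\be+b^\top\be-\frac12b^\top\Psi^{-1}b\Big).
\]
The right side is a fixed positive function, so Doeblin's condition holds.

By Jensen's inequality, $\log\phi_k(\Xi,y)\ge-(|\Xi|^2+2|\Xi y|^2)/(2a_k^2)$.
Hence $\log\alpha_J(\be)\ge-\Gamma\be^\top\Psi\be/(8\pi^2J)$.
Under the proposal, $E\be^\top\Psi\be\le E\be^\top\widehat\Psi\be\le p+b^\top\Psi^{-1}b$.
A second application of Jensen's inequality bounds the acceptance probability from below by the reciprocal of the stated quantity.
\end{pf}

\begin{pf}[Proof of Theorem \ref{thm:ga}]
Here $s=1/\ga$.
In an eigenbasis of $\Xi$, the $d$ coordinates of the sequence $(y,u_1,u_2,\dots)$ are independent, centered, and Gaussian under $P_\Xi$.
Thus $E_\Xi\sum_ku_ku_k^\top=\bar w(\Xi)$ for a scalar function $\bar w$, with $\bar w(0)=1/8$.
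When $d=1$, the variables $y^2$ and $\sum_ku_k^2$ have finite exponential moments of small order under $P_\xi$, so the score has mean zero.
This gives $\xi\bar w(\xi)=\{1-s(\xi)\}/4$, that is,
\[
\bar w(\xi)=\frac14\int_0^1(1-t)e^{-t\xi}dt\le\frac{s(\xi)}4 .
\]
Now $I_{\rm com}(H)=\sum_{j,k}H_{jk}^2\{\bar w(\xi_j)+\bar w(\xi_k)\}/2$, and $s$ is decreasing.
By (\ref{eq:info}), $\tau(\Xi)$ is at most the maximum, over eigenvalues $a\le b$ of $\Xi$, of
\[
\tau_{a,b}=\frac{s(b)}2\Big(\frac{s(a)}{s[a,b]}\Big)^2 .
\]

The function $\eta=-s'/s=1/\xi-1/(e^\xi-1)$ is decreasing, because $s$ is log-convex by (\ref{eq:ga}).
Also, $\eta(0)=1/2$, and $e^\xi-1\ge\xi+\xi^2/2$ for $\xi>0$.
Hence $\eta(\xi)\ge1/(2+\xi_+)$, where $\xi_+=\max(\xi,0)$.
With $u=\int_a^b\eta$, we get
\[
\frac{s(a)}{|s[a,b]|}=\frac{b-a}{1-e^{-u}}\le(b-a)\Big(1+\frac1u\Big)\le b-a+2+b_+ ,
\]
the case $a=b$ following by continuity.

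Let $\kappa=\max\{\|\ga(\Xi)\|,\|s(\Xi)\|\}\ge1$.
If $b\le0$, then $s(b)\le\kappa e^{-(b-a)/2}$, and
\[
\tau_{a,b}\le\frac\kappa2\sup_{x\ge0}e^{-x/2}(x+2)^2=8\kappa/e .
\]
If $b>0$, put $x=\ga(b)^{1/2}\in[1,\sqrt\kappa]$.
We have $b\le x^2$, and $-a\le2\log\kappa$ because $s(a)\ge e^{-a/2}$.
Therefore $\tau_{a,b}\le2\{x+(1+\log\kappa)/x\}^2$.
The expression in braces is convex in $x$ and at most $2\sqrt\kappa$ at both endpoints, so $\tau_{a,b}\le8\kappa$.
Finally, $\kappa\le e-1$ when $\|\Xi\|\le1$.
\end{pf}

\begin{pf}[Proof of Theorem \ref{thm:Po}]
The link $\ga$ is log-concave by (\ref{eq:ga}).
It is convex because $\ga(2x)=x+x\coth x$ and $(x\coth x)''=2(x\coth x-1)/\sinh^2x\ge0$.
So the posterior is log-concave.
From any state, $Ew_{i,k}\le2(y_i+2n_i)/a_k^2$, and the first paragraph of the proof of Theorem \ref{thm:erg} applies.
\end{pf}

\section{Proofs of Theorems \ref{thm:entire} and \ref{thm:la}}
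By (\ref{eq:info}), every link satisfies
\begin{align}
c|H|^2\le I_{\rm obs}(H)\le C|H|^2\qquad(\|\Xi\|\le1), \label{eq:obs}
\end{align}
with constants independent of $d$.
If $\tau_d(g)<\infty$, some augmentation therefore satisfies the moment condition of Lemma \ref{lem:main} with $w=w_d=1+C\tau_d(g)$.

\bigskip

\begin{pf}[Proof of Theorem \ref{thm:entire}]
For large $k$, let $F_k$ be the function given by Lemma \ref{lem:main} for $d=2^k$.
Fix $r\ge1$.
The difference $F_{k+1}-F_k$ is bounded by $2^{1-k/320}$ on $[-1/2,1/2]$ and by $e^{o(k)}$ on $|z|\le2r$.
By Lemma \ref{lem:two}, it is bounded by $2^{-\vartheta k/320+o(k)}$ on $|z|\le r$.
Hence $F_k$ converges locally uniformly to an entire function, which equals $s$ on $[-1/2,1/2]$.
\end{pf}

\begin{pf}[Proof of the lower bound in Theorem \ref{thm:la}]
Here $s=1/\la$ satisfies $\{2s(\xi)+\xi\}^2=\xi^2+4$.
Suppose that $w_d\le c_1\log d$ with $c_1\le c_0$, and take $F$ from Lemma \ref{lem:main}.
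The entire function
\[
\phi(z)=\{2F(z)+z\}^2-(z^2+4)
\]
is bounded by $Cd^{-1/320}$ on $[-1/2,1/2]$ and by $d^{Cc_1}$ on $|z|\le6$.
If $c_1$ is small and $d$ is large, Lemma \ref{lem:two} gives $|\phi|<3$ on $|z|\le3$.
On the circle $|z-2i|=1$, we have $|z^2+4|\ge3$.
By Rouch\'e's theorem, $\{2F(z)+z\}^2$ has exactly one zero inside this circle, counted with multiplicity.
This is impossible for a square.
Thus $w_d>c_1\log d$ for all large $d$.
\end{pf}

\begin{pf}[Proof of the upper bound in Theorem \ref{thm:la}]
We write the likelihood
\[
L(\Xi)=\det s(\Xi)^{-1/2}e^{-y^\top\la(\Xi)y/2},\qquad s=1/\la,
\]
as the sum of a term that needs $O(\log d)$ latent normal vectors and a small remainder to which Lemma \ref{lem:heat} applies.
Let $d$ be large.
All constants below are absolute.
Put
\[
N=\lceil7\log d\rceil,\quad\rho=3/2,\quad x=\xi/\rho,\quad\ep=\rho^{-2N},\quad
\theta(\xi)=\max(\ep,x^{2N}),\quad\bar\theta=\min(1,\theta).
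\]

\medskip\noindent
\emph{Step 1: one-sided approximations.}
For $\phi\in\{\la,s\}$, let $T\phi$ be the Taylor polynomial at $0$ of order $2N-1$.
Both functions are analytic and zero-free in $|z|<2$, so their Taylor coefficients satisfy $\sum_j(1+j)^4|\phi_j|\rho^j<\infty$.
On $\R$, both are at most $1+|\xi|$ and have bounded derivatives of orders one to four.
Considering $|x|\le1$ and $|x|\ge1$ separately, we obtain, for all real $\xi$,
\begin{align}
|\phi-T\phi|\le C_0x^{2N},\qquad|(\phi-T\phi)^{(k)}|\le C\theta\quad(k\le4). \label{eq:taylor}
\end{align}
Let $q=\xi^2+C_0+2\ge\la+C_0$, and define
\[
s_N=Ts+(C_0+1)x^{2N},\qquad P=s_N(1+x^{2N}),\qquad\la_N=q-\frac{q-T\la}{1+x^{2N}} .
\]
Then $s_N\ge s+x^{2N}$, and
\begin{align}
\psi:=\log\frac Ps\ge\log(1+x^{2N}),\qquad
\chi:=\la_N-\la=\frac{(q-\la)x^{2N}-(\la-T\la)}{1+x^{2N}}\ge0 . \label{eq:psichi}
\end{align}
Put
\[
L_*(\Xi)=e^{-\ep}\det P(\Xi)^{-1/2}e^{-y^\top\la_N(\Xi)y/2}=L(\Xi)e^{-\Phi(\Xi)},
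\]
where $\Phi(\Xi)=\ep+\{\tr\psi(\Xi)+y^\top\chi(\Xi)y\}/2>0$.

\medskip\noindent
\emph{Step 2: the main term.}
The polynomial $P$ has degree $4N$ and is positive on $\R$.
Let $z_1,\dots,z_{2N}$ be its zeros in the upper half-plane, the first $N$ being those of $1+x^{2N}$.
Since $s_N\to s$ uniformly on $|z|\le5/4$, all of them satisfy $|z_j|\ge5/4$.

For $j\le N$, the residue of $(q-T\la)/(1+x^{2N})$ at $z_j$ is $c_j=-z_j(q-T\la)(z_j)/(2N)$.
Thus $|c_j|\le C/N$, while ${\rm Im}\,z_j\ge\rho\sin\{\pi/(2N)\}\ge1/N$.
Choose real $p_j,r_j$ with $(p_jz_j+r_j)^2=c_j(z_j-\bar z_j)$.
Then $p_j^2\le2|c_j|/{\rm Im}\,z_j\le C$ and $|r_j|\le C$.
For $j>N$, put $p_j=r_j=0$.
Comparing residues gives
\[
\la_N(\xi)=\xi^2+\text{constant}-\sum_{j=1}^{2N}\frac{(p_j\xi+r_j)^2}{(\xi-z_j)(\xi-\bar z_j)} .
\]
With $D_j=(\Xi-z_jI)(\Xi-\bar z_jI)>0$, it follows that, as a function of $\Xi$,
\[
L_*(\Xi)\propto e^{-|\Xi y|^2/2}\prod_{j=1}^{2N}\int_{\R^d}
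\exp\{-u_j^\top D_ju_j/2+u_j^\top(p_j\Xi+r_jI)y\}\,du_j .
\]
The exponent is quadratic in $\Xi$, with $\cW[H]=|Hy|^2+\sum_j|Hu_j|^2$.
In this mixture, $u_j\sim\N_d(D_j^{-1}(p_j\Xi+r_jI)y,D_j^{-1})$ given $(y,\Xi)$.
If $\|\Xi\|\le1$, then $\|D_j^{-1}\|\le16$ and $\|s(\Xi)\|\le2$.
Averaging over the $u_j$ and over $y\sim\N_d(0,s(\Xi))$, we find that $\cW[H]$ has mean at most $CN|H|^2$.

\medskip\noindent
\emph{Step 3: the remainder.}
We first show that
\begin{align}
|\psi^{(k)}|+|\chi^{(k)}|\le CN^k(1+\xi^2)\bar\theta\qquad(1\le k\le4). \label{eq:der}
\end{align}
For $|x|\le1$, by (\ref{eq:taylor}), $\psi$ is a sum of two terms $\log(1+v)$ with $v\ge0$ and $|v^{(k)}|\le CN^k\theta$, and here $\theta\le1$.
For $|x|\ge1$, we have $|P^{(k)}|\le CN^kx^{4N}\le CN^kP$, and $\log s=-{\rm arcsinh}(\xi/2)$ has bounded derivatives.
This proves the bound for $\psi$.
For $0\le k\le4$, the $k$th derivative of the numerator of $\chi$ is bounded by $CN^k(1+\xi^2)\theta$, and that of $(1+x^{2N})^{-1}$ by $CN^k(1+x^{2N})^{-1}$.
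Since $\theta/(1+x^{2N})\le\bar\theta$, the bound for $\chi$ follows.

Let $S=d+|y|^2$, and let $\partial^k$, $1\le k\le4$, denote any derivative of order $k$ along unit directions in $\Sd$.
Evaluate $\theta$ and $\bar\theta$ at $\|\Xi\|$.
By Lemma \ref{lem:matrix}(ii) and (\ref{eq:der}),
\[
|\partial^k\log L|\le CS,\qquad|\partial^k\Phi|\le CSN^k(1+\|\Xi\|^2)\bar\theta .
\]
By (\ref{eq:psichi}), $e^{-\Phi}\le(1+\theta)^{-1/2}$.
This implies $1-e^{-\Phi}\ge c\bar\theta$ and, as $N\ge8$, also $(1+\|\Xi\|^2)^4e^{-\Phi}\le C$.
Hence $|\partial^ke^{-\Phi}|\le C(SN)^k(1-e^{-\Phi})$.
By the Leibniz rule, $h=L-L_*=L(1-e^{-\Phi})$ satisfies
\[
|\partial^kh|\le C(SN)^kh\quad\text{on all of $\Sd$}.
\]
Since $\dim\Sd\le d^2$, Lemma \ref{lem:heat} applies with $\nu=Cd^2S^2N^2$.
It represents $h$ as a Gaussian mixture with $\cW[H]=|H|^2/(2t)$, and the mixing density is measurable in $y$.

\medskip\noindent
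\emph{Step 4: conclusion.}
The sum of the two mixtures is a Gaussian augmentation for $\la$.
Given $(y,\Xi)$, the two parts have probabilities $L_*/L\le1$ and $h/L\le\Phi$.
If $\|\Xi\|\le1$, then $\Phi\le CS\ep$ by (\ref{eq:taylor}), and $E_\Xi S^3\le Cd^3$.
Therefore
\[
E_\Xi\cW[H]\le\{CN+E_\Xi(6\nu h/L)\}|H|^2\le C(N+d^5N^2\ep)|H|^2 .
\]
Finally, $\ep\le d^{-7\log(9/4)}\le d^{-5.6}$, so the right side is at most $C(\log d)|H|^2$.
The result follows from (\ref{eq:obs}).
\end{pf}

\end{document}
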